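# Approximate Markov Properties for Chain Graphs: A Classification for Categorical Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain graph model is defined by conditional independences, which an observed table satisfies only approximately. Suppose that each of them holds up to conditional mutual information $\delta$. How far can the distribution be from the model, in Kullback–Leibler divergence, when the numbers of levels are finite but unrestricted? We answer this question for every chain graph under the alternative Markov property (AMP). As $\delta\to0$, the worst case is at most a multiple of $\delta$, is of exact order $\sqrt\delta$, is bounded but does not tend to zero, or is infinite. The constants depend only on the number of vertices. The four cases are characterized graphically and can be recognized in polynomial time. Under the Lauritzen–Wermuth–Frydenberg (LWF) property only the first and last cases occur.

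## 1 INTRODUCTION

A graphical Markov model can be checked in two ways. One can examine its conditional independences one at a time, as constraint-based learning does, or fit the whole model, as likelihood methods do. For an acyclic directed graph (ADG) the two agree: the divergence of a distribution $P$ from the model is a sum of conditional mutual informations, one for each vertex (cf. Chow and Liu (1968), Whittaker (1990)).

Chain graphs contain both arrows and lines, and have more than one Markov interpretation. Andersson, Madigan, and Perlman (1996, 2001) proposed the AMP property as an alternative to the LWF property of Lauritzen and Wermuth (1989) and Frydenberg (1990), and argued that it stays closer to the theory of ADGs. In this paper we determine how much of the agreement between local checks and global fit survives under each interpretation.

Let $\delta(P)$ be the largest conditional mutual information among the independences that the graph prescribes, and let $\Delta(P)$ be the divergence of $P$ from the model. If $P$ is the empirical distribution of $N$ observations, then $2N\Delta(P)$ is the likelihood ratio statistic for the model against the saturated alternative. Likewise $2N\delta(P)$ is the largest such statistic for a single prescribed independence. Always $\delta\le\Delta$, and the two vanish together. We seek a converse inequality that does not depend on the numbers of levels.

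Three small graphs show what can happen under the AMP property.

(a) The motivating example of Andersson *et al* (1996) has lines $1 - 2$, $3 - 4$ and arrows $1\to3$, $2\to4$. Its model is
$$1\perp\!\!\!\perp4\mid2,\qquad 2\perp\!\!\!\perp3\mid1 .$$
Here $\Delta=O(\sqrt\delta)$ as $\delta\to0$, and the square root is needed even for binary variables.

(b) Let $1,2,3$ form an undirected triangle, and give each vertex a parent of its own. Then $\Delta=O(1+\delta)$, but $\Delta$ need not tend to zero with $\delta$.

(c) Take the path $1 - 2 - 3$ with one arrow $a\to2$. Its model is
$$a\perp\!\!\!\perp\{1,3\},\qquad 1\perp\!\!\!\perp3\mid a,2 .$$
Here $\delta$ can tend to zero while $\Delta\to\infty$ and the total variation distance from the model tends to $1$.

Our main result, Theorem 3.1, states that every chain graph behaves like an ADG or like one of these examples. The first applicable row of the following table gives its class. The configurations are defined in Section 2.

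| Class | The graph contains | Worst case of $\Delta$ as $\delta\to0$, over all finite state spaces |
|---|---|---|
| 4 | a chordless undirected cycle or a one-parent biflag | infinite |
| 3 | a wreath | of order $1$ |
| 2 | a two-parent biflag | of order $\sqrt\delta$ |
| 1 | none of these | at most a multiple of $\delta$ |

Kenig and Suciu (2022) and Kenig (2023) study when some approximate independences imply others. Proximity to a distribution that satisfies all of them exactly is a stronger conclusion. Ibinson, Linden, and Winter (2008) studied its failure for quantum Markov chains. Drton (2009) showed that the binary model in (c) is not smooth, and Nicolussi and Colombi (2017) identified a smooth subclass of AMP models. Those two results concern a fixed state space.

The closest earlier work is on no-signalling strategies in multiplayer games. For a complete chain component in which each vertex has one parent of its own, the AMP conditions are the no-signalling conditions. Holenstein (2009) showed that two-player strategies satisfying them approximately can be corrected; see also Ito (2010) and Lancien and Winter (2016). For more players, Lancien and Winter approximate by *sub-no-signalling* strategies, Holmgren and Yang (2019) show that parallel repetition can fail, and Holden and Kalai (2020) restore exact no-signalling at the cost of a factor depending on the number of players. Our upper bounds for classes 2 and 3 carry these two kinds of correction over to incomplete components with overlapping parent sets.

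Section 2 contains the graph theory. The classification is stated in Section 3. Its upper bounds are proved in Section 4 and its lower bounds in Section 5. Section 6 treats the LWF property, and Section 7 compares the two interpretations.

All state spaces in this paper are finite. Positivity is *not* assumed in the upper bounds, and the lower bounds hold even for strictly positive distributions.

## 2 GRAPH-THEORETIC TERMINOLOGY

Let $G$ be a *chain graph* on a set $V$ of $n$ vertices, that is, a graph with lines and arrows and no semi-directed cycle. Its *chain components* are the connected components that remain when the arrows are deleted. Order them so that all arrows point forward, and let $\mathrm{pr}(\tau)$ be the union of the components preceding $\tau$. The subgraph induced by $A$ is $G_A$. For $\sigma\subseteq\tau$, $\mathrm{pa}(\sigma)$ is the set of vertices sending an arrow into $\sigma$. A line is identified with its pair of endpoints. For $a\in\mathrm{pa}(\tau)$ put
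$$N_a:=\{v\in\tau\mid a\notin\mathrm{pa}(v)\},$$
the component $\tau$ being understood.

A path, or a cycle of length at least four, is *chordless* if only consecutive vertices are adjacent. An undirected graph is *chordal* if it has no chordless cycle. A set is *complete* if its vertices are pairwise adjacent; the empty set is complete. An ordering of the vertices is *perfect* if the set $J_v$ of earlier neighbors of each $v$ is complete. A vertex is *simplicial* if all its neighbors form a complete set.

We use the following standard facts about a chordal graph (Dirac (1961), Lauritzen (1996)).

- It has a perfect ordering that begins with any given complete set.
- In a perfect ordering, $J_v$ separates $v$ from its other predecessors.
- Its maximal complete sets have a *running intersection* ordering $F_1,\dots,F_h$: for $j>1$, $F_j\cap\bigcup_{i<j}F_i$ lies in a single $F_i$ with $i<j$.
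- If it is not complete, it has two non-adjacent simplicial vertices.

**Definition 2.1.** (Biflags; Andersson *et al* (2001).) Let $v_0,\dots,v_\ell$ be a chordless path in $G_\tau$. If $\ell\ge2$ and $N_a$ meets the path exactly in $\{v_0,v_\ell\}$, the path and $a$ form a *one-parent biflag*. If $\ell\ge1$, $N_a$ meets it exactly in $\{v_\ell\}$, and $N_b$ meets it exactly in $\{v_0\}$, the path and $a,b$ form a *two-parent biflag*.

A subset of $\tau$ is *convex* if it contains every chordless path of $G_\tau$ whose endpoints it contains. Thus $\tau$ has no one-parent biflag iff every $N_a$ is convex. Intersections of convex sets are convex. A convex set meets a connected set in a connected or empty set, since a shortest path within the latter is chordless.

**Definition 2.2.** (Wreaths.) A *wreath* consists of a cycle $\Gamma$ in $G_\tau$, of length at least three and possibly with chords, and a set $\Pi\subseteq\mathrm{pa}(\tau)$ such that:

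(i) for each $a\in\Pi$, the subgraph $\Gamma_a$ of $\Gamma$ induced by $N_a$ is a path;

(ii) these paths together cover all lines of $\Gamma$, but no two of them do.

The graph in example (b) is the smallest wreath. The *class* of $G$ is defined by the table in Section 1.

For $\emptyset\ne\Pi\subseteq\mathrm{pa}(\tau)$, let
$$\mathcal K_\Pi:=\{\sigma\subseteq\tau\mid\sigma\text{ is complete and }\sigma\subseteq N_a\text{ for some }a\in\Pi\}.$$
Its one- and two-element members form a graph $H_\Pi$. Call $\mathcal K_\Pi$ *decomposable* if $H_\Pi$ is chordal and every complete set of $H_\Pi$ belongs to $\mathcal K_\Pi$.

**Lemma 2.1.** Suppose that $G_\tau$ is chordal and every $N_a$ is convex. The following are equivalent.

(a) $\tau$ contains a wreath.

(b) There are a line $e=\{u,w\}$ in $\tau$, a vertex $a\in\mathrm{pa}(\tau)\setminus\mathrm{pa}(e)$, and a path of length at least two from $u$ to $w$ in $G_\tau$, whose inner vertices are children of $a$ and whose lines $f$ all satisfy $\mathrm{pa}(e)\not\subseteq\mathrm{pa}(f)$.

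(c) Some $\mathcal K_\Pi$ is not decomposable.

*Proof.* (a)⇒(b). Choose $\Gamma_a$ maximal under inclusion. It contains a line; let $u,w$ be its endpoints. The complementary path $\Gamma'$ from $u$ to $w$ has length at least two, and its inner vertices lie outside $N_a$. By convexity, $e=\{u,w\}$ is a line. Each line $f$ of $\Gamma'$ lies in some $\Gamma_b$. If $\Gamma_b$ contained both $u$ and $w$, it would either contain $\Gamma'$, contrary to (ii), or properly contain $\Gamma_a$. Hence $b\in\mathrm{pa}(e)\setminus\mathrm{pa}(f)$.

(b)⇒(c). Take a shortest such path for the given $e$ and $a$, and put $\Pi=\mathrm{pa}(e)\cup\{a\}$. The path and $e$ form a cycle in $H_\Pi$. A chord $g$ in $H_\Pi$ would contain a child of $a$, so it would satisfy $\mathrm{pa}(e)\not\subseteq\mathrm{pa}(g)$ and shorten the path. The cycle is therefore chordless or a triangle. In the latter case its vertex set has every member of $\Pi$ as a parent, so it is not in $\mathcal K_\Pi$.

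(c)⇒(a). Suppose first that $\sigma$ is a minimal complete set of $H_\Pi$ outside $\mathcal K_\Pi$. Then $|\sigma|\ge3$, and for each $v\in\sigma$ some $a_v\in\Pi$ satisfies $\sigma\cap N_{a_v}=\sigma\setminus\{v\}$. Any three vertices of $\sigma$, with their $a_v$, form a wreath.

Otherwise $H_\Pi$ has a chordless cycle $\Gamma$. Retain those $a\in\Pi$ for which $N_a$ contains a line of $\Gamma$. Every line of $G_\tau$ between vertices of $\Gamma_a$ lies in $H_\Pi$, hence in $\Gamma$. Thus $\Gamma_a\ne\Gamma$ by chordality, and $\Gamma_a$ is connected by convexity. So the $\Gamma_a$ are paths, and they cover $\Gamma$. If $\Gamma_a$ and $\Gamma_b$ alone covered $\Gamma$, then $N_a\cap N_b$ would contain both endpoints of $\Gamma_a$. By convexity it would contain all of $\Gamma_a$, which forces $\Gamma_b=\Gamma$, a contradiction. ∎

**Lemma 2.2.** If $G_\tau$ is chordal and $\tau$ has no biflag, then $G_\tau$ has a perfect ordering in which $\mathrm{pa}(J_v)\subseteq\mathrm{pa}(v)$ for every $v$.

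*Proof.* It suffices to find, in each nonempty $\tau'\subseteq\tau$, a simplicial vertex of $G_{\tau'}$ whose parents include those of its neighbors in $\tau'$. This vertex is placed last and the argument is repeated.

Call the connected components of $\tau'$, and those of the sets $\tau'\setminus N_a$, *blocks*. Two blocks $T,T'$ that meet or are adjacent must be nested. For otherwise they are components of some $\tau'\setminus N_a$ and $\tau'\setminus N_b$. A shortest path in $T\cup T'$ from $T\setminus T'$ to $T'\setminus T$ then has its inner vertices in $T\cap T'$, its first vertex in $N_b$, and its last in $N_a$. This is a two-parent biflag.

Let $T$ be a minimal block. Its outside neighbors in $\tau'$ form a complete set, since two non-adjacent ones would be the ends of a one-parent biflag through $T$. Applying the last standard fact to $T$ together with these neighbors, we find a vertex $v\in T$ that is simplicial in $G_{\tau'}$. If $u\in\tau'$ is a neighbor of $v$ and $a\in\mathrm{pa}(u)$, then the component of $\tau'\setminus N_a$ containing $u$ must contain $T$. Hence $a\in\mathrm{pa}(v)$. ∎

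**Remark 2.1.** The class of $G$ can be found in polynomial time. Testing chordality is standard. A one-parent biflag exists iff a component of some $\tau\setminus N_a$ has two non-adjacent outside neighbors in $\tau$. A two-parent biflag exists iff two such components meet or are adjacent without being nested. Condition (b) of Lemma 2.1 requires one connectivity test for each pair $(e,a)$.

## 3 APPROXIMATE MARKOV PROPERTIES FOR CHAIN GRAPHS

Let $P$ be a distribution on a finite product space $\mathbf X=\times(\mathbf X_v\mid v\in V)$. Marginals are indicated by subscripts, and conditional distributions given null events are chosen arbitrarily. We write $D(P\|Q)$ for Kullback–Leibler divergence, $\|P-Q\|=1-\sum\min(P,Q)$ for total variation distance, and $I(A;B\mid S)$ for conditional mutual information under $P$. Logarithms are natural. Recall that
$$I(A;B\mid S)\le D(P\|Q)\quad\text{whenever }A\perp\!\!\!\perp B\mid S\ [Q],\tag{1}$$
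and that, with $D=D(P\|Q)$,
$$\|P-Q\|\le\sqrt{D/2},\qquad 1-\|P-Q\|\ge\tfrac12e^{-D},\qquad\sum(\sqrt P-\sqrt Q)^2\le D\tag{2}$$
(cf. Tsybakov (2009, §2.4)). The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line.

**Definition 3.1.** (The AMP global Markov property.) Let $A,B,S\subseteq V$ be disjoint, and let $W$ be the smallest set that contains them and is closed under taking parents. The *extended subgraph* consists of $G_W$ together with all vertices and lines of the chain components meeting $W$. In its *augmented graph*, distinct vertices $u,w$ are joined if they are adjacent in the extended subgraph or are the ends of a path there of one of the forms
$$u\to v\leftarrow w,\qquad u\to v - w,\qquad u\to v - v'\leftarrow w .$$
The triple $(A,B,S)$ is an *AMP separation* if $S$ separates $A$ from $B$ in the augmented graph. The model $\mathcal P_{\rm AMP}(G;\mathbf X)$ consists of all $Q$ on $\mathbf X$ such that $A\perp\!\!\!\perp B\mid S\ [Q]$ for every AMP separation.

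**Definition 3.2.** (Defect, deviance, and distance.) Put
$$\delta(P):=\max I(A;B\mid S),\qquad\Delta(P):=\min_Q D(P\|Q),\qquad d(P):=\min_Q\|P-Q\|,$$
where the maximum is over all AMP separations and the minima are over $\mathcal P_{\rm AMP}(G;\mathbf X)$.

By (1), $\delta\le\Delta$. Let $\mathbf X^{(k)}:=\{0,\dots,k-1\}^V$.

**Theorem 3.1.** Let $G$ be a chain graph with $n$ vertices. The upper bounds below hold for every finite $\mathbf X$ and every $P$. The distributions in the lower bounds can be taken strictly positive.

(i) If $G$ is of class 1, then $\Delta\le2n\delta$.

(ii) If $G$ is of class 2, then $\Delta\le C(\delta+\sqrt\delta)$ and $d\le C\sqrt\delta$. For every $k\ge2$ there are distributions on $\mathbf X^{(k)}$ with arbitrarily small $\delta>0$ and $\Delta\ge c\sqrt\delta$.

(iii) If $G$ is of class 3, then $\Delta\le C(\delta+1)$. There are distributions $P_k$ on $\mathbf X^{(k)}$ with $\delta(P_k)\to0$, and with $d(P_k)\ge c$ and $\Delta(P_k)\ge c$ for all large $k$.

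(iv) If $G$ is of class 4, then for all large $k$ there is a distribution on $\mathbf X^{(k)}$ with
$$\delta\le k^{-1/9},\qquad d\ge1-k^{-1/50},\qquad\Delta\ge\tfrac1{50}\log k .$$

The order $\log k$ in (iv) is the largest possible, because the uniform distribution belongs to the model.

The proof begins with a quantitative form of the equivalence between the global and block-recursive properties (Andersson *et al* (1996, Theorem 4.1)). Let $\delta'(P)$ be the largest conditional mutual information among the following statements, as $\tau$ ranges over the chain components:

(R1) $\sigma\perp\!\!\!\perp\mathrm{pr}(\tau)\setminus\mathrm{pa}(\sigma)\mid\mathrm{pa}(\sigma)$, for $\sigma\subseteq\tau$;

(R2) $\alpha\perp\!\!\!\perp\beta\mid\gamma\cup\mathrm{pr}(\tau)$, whenever $\gamma$ separates $\alpha$ from $\beta$ in $G_\tau$.

**Lemma 3.1.** For every chain graph, $\delta'\le\delta\le3n\delta'$. In particular, (R1) and (R2) characterize the model.

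*Proof.* In the extended subgraph for (R1) or (R2), no arrow leaves $\tau$. Augmentation therefore adds no edge within $\tau$. For (R1), every edge of the augmented graph between $\tau$ and $\mathrm{pr}(\tau)$ has an endpoint in $\mathrm{pa}(\sigma)$. Thus both statements are AMP separations, and $\delta'\le\delta$.

Conversely, let $(A,B,S)$ be an AMP separation. Partition the vertices of the augmented graph into $A^*\supseteq A$, $B^*\supseteq B$, and $S$, with no edge between $A^*$ and $B^*$. For a component $\tau$ meeting $W$, put
$$\alpha^*:=(\tau\cap A^*)\cup\{v\in\tau\cap S\mid\mathrm{pa}(v)\cap A^*\ne\emptyset\}.$$
Define $\beta^*$ likewise from $B^*$, and let $\gamma=\tau\setminus(\alpha^*\cup\beta^*)\subseteq S$. A common vertex of $\alpha^*$ and $\beta^*$, or a line between them, would give an edge between $A^*$ and $B^*$ in the augmented graph. Hence $\gamma$ separates $\alpha:=\alpha^*\cap W$ from $\beta:=\beta^*\cap W$ in $G_\tau$. Moreover, $\alpha\cup\gamma$ and its parents lie in $A^*\cup S$, while $\beta\cup\gamma$ and its parents lie in $B^*\cup S$.

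It follows that the distribution
$$R(x_W):=\prod_\tau P(x_{\alpha\cup\gamma}\mid x_{\mathrm{pa}(\alpha\cup\gamma)})\,P(x_\beta\mid x_\gamma,x_{\mathrm{pa}(\beta\cup\gamma)})$$
satisfies $A\perp\!\!\!\perp B\mid S$. Expand $D(P_W\|R)$ by the chain rule. The first factor for $\tau$ contributes at most $\delta'$, by (R1). The second contributes at most
$$I\big(\beta;\mathrm{pr}(\tau)\setminus\mathrm{pa}(\beta\cup\gamma)\mid\gamma\cup\mathrm{pa}(\beta\cup\gamma)\big)+I\big(\beta;\alpha\mid\gamma\cup\mathrm{pr}(\tau)\big)\le2\delta'.$$
Now apply (1). ∎

## 4 UPPER BOUNDS FOR THE AMP DEVIANCE

Throughout this section $G$ is of class 1, 2, or 3, so every $G_\tau$ is chordal and every $N_a$ is convex. Order $V$ by chain components, and perfectly within each component. Let $K_v=J_v\cup\{v\}$, where $J_v$ is taken in $G_\tau$. By the chain rule, (R1), and (R2),
$$\mathrm E\log\frac{P(X_v\mid X_{<v})}{P(X_v\mid X_{J_v},X_{\mathrm{pa}(K_v)})}\le2\delta.\tag{3}$$
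Here $X_{<v}$ denotes all earlier variables, and $\mathrm E$ denotes expectation under $P$.

**Proposition 4.1.** If $G$ has chordal chain components and no biflag, then $\Delta\le2n\delta$.

*Proof.* Use the orderings of Lemma 2.2, for which $\mathrm{pa}(K_v)=\mathrm{pa}(v)$, and put $Q=\prod_vP(x_v\mid x_{J_v},x_{\mathrm{pa}(v)})$. By (3), $D(P\|Q)\le2n\delta$.

Under $Q$, the conditional distribution of $X_\tau$ given $X_{\mathrm{pr}(\tau)}$ factorizes over $G_\tau$, so (R2) holds. If $v\in N_a$, then $J_v\subseteq N_a$. The $N_a$-marginal of this conditional distribution is therefore the product of the factors with $v\in N_a$, and does not involve $x_a$. Since $\sigma\subseteq N_a$ for every $a\in\mathrm{pa}(\tau)\setminus\mathrm{pa}(\sigma)$, (R1) follows. ∎

For classes 2 and 3 we correct $P$ in several stages. To avoid taking a square root at each stage, we measure the error by
$$L(\lambda,r):=\sum\lambda\log^+(\lambda/r),$$
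where $\lambda,r$ are probability distributions. Since $t\log^+t$ is convex, marginalization does not increase $L$. From $(1-1/t)^+\le\log^+t\le(t-1)^+$ and (2),
$$\sum\lambda\log^+(r/\lambda)\le\|\lambda-r\|\le L(\lambda,r),\qquad D(\lambda\|r)\le L(\lambda,r)\le D(\lambda\|r)+\sqrt{D(\lambda\|r)/2}.\tag{4}$$
By Jensen's inequality these relations persist for averages over a conditioning variable.

Fix $\tau$ and write $y$ for a configuration of $\mathrm{pa}(\tau)$. Put $\mu_\sigma:=P(x_\sigma\mid y_{\mathrm{pa}(\sigma)})$ and $\eta:=\delta+\sqrt\delta$. By (R1) and (4),
$$\mathrm E\log^+\frac{P(X_\sigma\mid X_\Pi)}{\mu_\sigma}\le\eta\qquad\text{if }\mathrm{pa}(\sigma)\subseteq\Pi\subseteq\mathrm{pa}(\tau).\tag{5}$$

**Definition 4.1.** (Local families.) A *local family* for $\tau$ assigns to every complete $\sigma\subseteq\tau$ and every $y$ a distribution $q_\sigma$ on $\mathbf X_\sigma$. We require that $q_\sigma$ depend only on $y_{\mathrm{pa}(\sigma)}$, and that $(q_\sigma)_\kappa=q_\kappa$ for $\kappa\subseteq\sigma$. The *errors* of the family are $e_\sigma:=\mathrm E\log^+(\mu_\sigma/q_\sigma)$.

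**Lemma 4.1.** If every chain component has a local family with errors at most $e<\infty$, then some $Q\in\mathcal P_{\rm AMP}(G;\mathbf X)$ satisfies $L(P,Q)\le2n(\eta+e)$.

*Proof.* On a chordal graph, consistent distributions on the complete sets are the marginals of a unique globally Markov distribution (Dawid and Lauritzen (1993)). For each $y$ this distribution is
$$q_\tau=\prod_{v\in\tau}q_{K_v}/q_{J_v},$$
with $0/0=0$. Let $Q=\prod_\tau q_\tau$. Then (R2) holds.

By convexity, a separation in $G_{N_a}$ is also a separation in $G_\tau$. So $(q_\tau)_{N_a}$ is globally Markov on the chordal graph $G_{N_a}$. By uniqueness it is determined by the $q_\sigma$ with $\sigma\subseteq N_a$, none of which involves $y_a$. As before, this gives (R1).

On the support of $P$,
$$\log\frac PQ=\sum_v\left[\log\frac{P(x_v\mid x_{<v})}{P(x_v\mid x_{J_v},x_{\mathrm{pa}(K_v)})}+\log\frac{\mu_{K_v}}{q_{K_v}}+\log\frac{q_{J_v}}{(\mu_{K_v})_{J_v}}\right].$$
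The positive part of the first term has mean at most $2\eta$, by (3) and (4). That of the second has mean at most $e$. By (4), that of the third has mean at most $\mathrm E\|\mu_{K_v}-q_{K_v}\|\le e$. ∎

The next lemma is a quantitative form of the extension theorem of Vorob'ev (1962).

**Lemma 4.2.** Let $\lambda$ be a distribution on $\mathbf X_U$. Let $F_1,\dots,F_h\subseteq U$ be in running intersection order, and let $q_{F_1},\dots,q_{F_h}$ be distributions that agree on overlaps. Then some distribution $r$ on $\mathbf X_U$ has these marginals and satisfies
$$L(\lambda,r)\le2^h\sum_jL(\lambda_{F_j},q_{F_j}).$$

*Proof.* Start from $r=\lambda$. Suppose that $r$ already has the required marginals on $F_1,\dots,F_{j-1}$. Put $F=F_j$ and $S=F\cap\bigcup_{i<j}F_i$, so that $r_S=(q_F)_S$.

Draw $x$ from $r$, and keep it with probability $\min(1,q_F(x_F)/r_F(x_F))$. Otherwise redraw $x_{F\setminus S}$ with probabilities proportional to $(q_F-r_F)^+(x_S,\cdot)$. For each $x_S$, the positive and negative parts of $q_F-r_F$ have equal mass. The resulting distribution $r'$ therefore has $F$-marginal $q_F$. The earlier marginals are unchanged.

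Since $r'\ge r\min(1,q_F/r_F)$,
$$\log^+\frac\lambda{r'}\le\log^+\frac\lambda r+\log^+\frac{r_F}{\lambda_F}+\log^+\frac{\lambda_F}{q_F}.$$
By (4), $L(\lambda,r')\le2L(\lambda,r)+L(\lambda_F,q_F)$. Induction on $j$ completes the proof. ∎

**Proposition 4.2.** If $\tau$ contains no wreath, it has a local family with errors at most $C\eta$.

*Proof.* We construct the $q_\sigma$ with $\mathrm{pa}(\sigma)=\Pi$ by induction on $|\Pi|$. For $\Pi=\emptyset$ take $q_\sigma=\mu_\sigma$.

For $\Pi\ne\emptyset$ let $U=\{v\in\tau\mid\mathrm{pa}(v)\subseteq\Pi\}$. The complete subsets of $U$ that have already been treated are those whose parent set is a proper subset of $\Pi$. These are exactly the members of $\mathcal K_\Pi$ contained in $U$. By Lemma 2.1 they are the complete sets of a chordal graph. Let $F_1,\dots,F_h$ be the maximal ones, in running intersection order.

For each $y_\Pi$, apply Lemma 4.2 to $\lambda=P(x_U\mid y_\Pi)$ and the $q_{F_j}$. Set $q_\sigma=r_\sigma$ for all complete $\sigma$ with $\mathrm{pa}(\sigma)=\Pi$. These distributions depend only on $y_\Pi$. They are consistent with one another and with those already defined on their subsets. By (5),
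$$e_\sigma\le\mathrm E\,L(\lambda,r)\le2^h\sum_j(\eta+e_{F_j})\le C\eta.\qquad∎$$

In the presence of a wreath this extension may not exist. We then scale the local distributions down and restore consistency by inclusion–exclusion.

**Proposition 4.3.** Every chain component has a local family with errors at most $n\log(2n)+C\eta$.

*Proof.* Define nonnegative measures $s_\rho$, for complete $\rho$, by $s_\emptyset=1$ and
$$s_\rho:=\mu_\rho\prod_{\kappa\subsetneq\rho}\min\Big(1,\frac{s_\kappa}{(\mu_\rho)_\kappa}\Big),$$
where a factor with zero denominator is read as $1$. Then $s_\rho$ depends only on $y_{\mathrm{pa}(\rho)}$, and
$$s_\rho\le\mu_\rho,\qquad(s_\rho)_\kappa\le s_\kappa\quad(\kappa\subseteq\rho).\tag{6}$$
By (5) and induction on $|\rho|$,
$$\mathrm E\log(\mu_\rho/s_\rho)\le\sum_{\kappa\subsetneq\rho}\big(\eta+\mathrm E\log(\mu_\kappa/s_\kappa)\big)\le C\eta.\tag{7}$$

Let $\epsilon=1/(2n)$, let $\nu_A$ be the uniform distribution on $\mathbf X_A$, and put
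$$q_\sigma:=\sum_{\kappa\subseteq\rho\subseteq\sigma}(-1)^{|\rho\setminus\kappa|}\,\epsilon^{|\rho|}\,(s_\rho)_\kappa\otimes\nu_{\sigma\setminus\kappa}.$$
This depends only on $y_{\mathrm{pa}(\sigma)}$. Sum it over $x_v$, where $v\in\sigma$. For each $\rho$ containing $v$, the terms indexed by $\kappa\not\ni v$ and by $\kappa\cup\{v\}$ cancel. The remaining terms give $q_{\sigma\setminus\{v\}}$. So the family is consistent, and each member has total mass $q_\emptyset=1$.

For fixed $\kappa$, (6) shows that the sum over $\rho$ is at least
$$\epsilon^{|\kappa|}\big(2-(1+\epsilon)^n\big)\,s_\kappa\otimes\nu_{\sigma\setminus\kappa}\ge0 .$$
For $\kappa=\sigma$ the sum equals $\epsilon^{|\sigma|}s_\sigma$. Hence $q_\sigma\ge\epsilon^ns_\sigma$, and (7) gives the bound. ∎

Propositions 4.1–4.3, Lemma 4.1, and (4) prove all the upper bounds in Theorem 3.1. For the bound on $d$ we also use $d\le1$.

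## 5 LOWER BOUNDS FOR THE AMP DEVIANCE

Each example uses one component $\tau$ and a set $\Pi\subseteq\mathrm{pa}(\tau)$. We specify the distribution $P^\circ$ of $X_{\Pi\cup\tau}$, with the variables $X_a$, $a\in\Pi$, independent. All variables not mentioned equal $0$. After labelling the values, this defines a distribution $P$ on $\mathbf X^{(k)}$ for every sufficiently large $k$.

For such a $P$, (R1) and (R2) hold exactly at every component other than $\tau$. By the chain rule and the independence of the $X_a$, the information in (R1) at $\tau$ is at most $\sum_{a\in\Pi}I(N_a;a\mid\Pi\setminus\{a\})$. Lemma 3.1 gives
$$\delta(P)\le3n^2\max\big\{I(N_a;a\mid\Pi\setminus\{a\}),\ I(\alpha;\beta\mid\gamma\cup\Pi)\big\},\tag{8}$$
where the maximum is over $a\in\Pi$ and separations in $G_\tau$.

Now let $Q\in\mathcal P_{\rm AMP}(G;\mathbf X^{(k)})$. If $Q(X_{\mathrm{pa}(\tau)\setminus\Pi}=0)=0$, then $P$ and $Q$ are mutually singular and there is nothing to prove. Otherwise let $Q^\circ$ be the conditional distribution of $X_{\Pi\cup\tau}$ given this event. On the support of $P$ we have $Q(x)\le Q^\circ(x_{\Pi\cup\tau})$, so
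$$D(P\|Q)\ge D(P^\circ\|Q^\circ),\qquad\|P-Q\|\ge\|P^\circ-Q^\circ\|.$$
By (R1) and (R2), $Q^\circ$ has the following properties:

(Q1) $N_a\perp\!\!\!\perp a\mid\Pi\setminus\{a\}$ for each $a\in\Pi$;

(Q2) given $X_\Pi$, the vector $X_\tau$ is globally Markov on $G_\tau$.

It therefore suffices to bound the distance from distributions satisfying (Q1) and (Q2). We drop the superscripts.

**Proposition 5.1.** If $G$ contains a two-parent biflag, then for every $k\ge2$ and $0<\epsilon<1$ some $P$ on $\mathbf X^{(k)}$ has $\delta\le C\epsilon^2$ and $\Delta\ge\epsilon/256$.

*Proof.* Take $\Pi=\{a,b\}$, and let $X_a,X_b,X_{v_0}$ be independent fair bits. Copy $X_{v_0}$ along the path, with one exception: when $X_a=X_b=0$, reset $X_{v_\ell}$ to $1$ with probability $\epsilon$. The only nonzero term in (8) is $I(v_\ell;a\mid b)\le\epsilon^2$.

Let $E=\{X_{v_0}=0,X_{v_\ell}\ne0\}$ and $E'=\{X_{v_0}\ne0,X_{v_\ell}=0\}$. Put
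$$E_0=E\cap\{X_a=X_b=0\},\qquad E_1=\big((E\cup E')\cap\{X_a,X_b\in\{0,1\}\}\big)\setminus E_0 .$$
Then $P(E_0)=\epsilon/8$ and $P(E_1)=0$.

We may assume that $D(P\|Q)\le1/32$. By (2), each value $(i,j)\in\{0,1\}^2$ of $(X_a,X_b)$ then has $Q$-probability at least $1/8$. By (Q1),
$$f(i,j):=Q(E\mid i,j)-Q(E'\mid i,j)=Q(X_{v_0}=0\mid X_a=i)-Q(X_{v_\ell}=0\mid X_b=j).$$
Hence $f(0,0)=f(0,1)+f(1,0)-f(1,1)$, and so $Q(E_0)\le Q(E\mid0,0)\le8Q(E_1)$. By (2),
$$D(P\|Q)\ge Q(E_1)+\big(\sqrt{\epsilon/8}-\sqrt{Q(E_0)}\big)^2.$$
If $Q(E_0)\le\epsilon/32$, the second term is at least $\epsilon/32$. Otherwise the first is at least $\epsilon/256$. ∎

For a wreath we place inconsistent parity equations around the cycle. They apply all at once only on a rare event, but the lines of the cycle cannot tell when that event occurs.

**Proposition 5.2.** If $G$ contains a wreath, there are distributions $P_k$ on $\mathbf X^{(k)}$ with $\delta(P_k)\to0$ and $d(P_k)\ge1/(8n+10)$ for all large $k$.

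*Proof.* Let $(\Gamma,\Pi)$ be the wreath. Choose bits $c_e$, one for each line $e$ of $\Gamma$, with odd sum. Put $\Pi_e=\{a\in\Pi\mid e\subseteq N_a\}$, which is nonempty.

*Construction.* Let $m\ge4n$. Let $Y=X_\Pi$ be uniform on $\mathbb Z_m^\Pi$, and let $T$ be independent and uniform on $\mathbb Z_m$. For $z\in\mathbb Z_m^\Pi$ write $|z|=\sum_az_a$. Given $Y=y$ and $T=t$, call $e$ *active at $z$* if $|z|=t$ and $z$ agrees with $y$ outside $\Pi_e$. Consider the equations
$$F_u(z)+F_v(z)=c_e\pmod2,\qquad e=\{u,v\}\text{ active at }z,\tag{9}$$
in the unknown functions $F_v:\mathbb Z_m^\Pi\to\{0,1\}$, $v\in\Gamma$.

Suppose that $t\ne|y|$. Then each $z$ with $|z|=t$ differs from $y$ in some coordinate $b$, and all lines active at $z$ lie in the path $\Gamma_b$. So (9) is solvable, and we choose a solution uniformly. If $t=|y|$, set all $F_v=0$. Finally put $X_v=(T,F_v)$ for $v\in\Gamma$.

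*The defect.* Given $Y$, the distribution factorizes over the lines of $\Gamma$, so the terms of the second kind in (8) vanish.

Fix $a\in\Pi$ and let $t\ne|y|$. The solution is generated by one independent fair bit for each $z$ and each connected component of the graph of lines active at $z$. These lines lie in some $\Gamma_b$, and $\Gamma_a\cup\Gamma_b$ is a forest by Definition 2.2(ii). An active path between two vertices of $\Gamma_a$ therefore lies in $\Gamma_a$. Consequently $(F_v\mid v\in\Gamma_a)$ is uniform on the solutions of those equations (9) that belong to lines of $\Gamma_a$. These equations do not depend on $y_a$.

The indicator of $\{T=|Y|\}$ is independent of $Y$, so conditioning on it cannot decrease $I(N_a;a\mid\Pi\setminus\{a\})$. On $\{T\ne|Y|\}$, comparison with a uniform $T$ bounds this information by $\log(m/(m-1))$. On $\{T=|Y|\}$ it is at most $\log m$. Thus
$$I(N_a;a\mid\Pi\setminus\{a\})\le\log\frac m{m-1}+\frac{\log m}m .$$
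We let $m\to\infty$ with $k$, slowly enough that the values fit into $k$ levels. Then $\delta\to0$.

*The distance.* Let $Q$ satisfy (Q1), and put $\theta=\|P-Q\|$. Write $X_v=(T_v,F_v)$, where $T_v=*$ and $F_v=0$ on levels that are not of this form. For $e=\{u,v\}$, let $E_e(z)$ be the event that $|z|\in\{T_u,T_v\}$ and that either $T_u\ne T_v$ or $F_u(z)+F_v(z)\ne c_e$.

Fix a vertex $v_0$ of $\Gamma$. Since $\sum c_e$ is odd,
$$\{T_{v_0}=|z|\}\subseteq\bigcup_eE_e(z).$$
Choose $a_0\in\Pi$ with $v_0\in N_{a_0}$, and choose $a_e\in\Pi_e$. With $z_{-a}$ denoting $z$ without its $a$th coordinate, define
$$g(z)=m\,Q\big(T_{v_0}=|z|\bigm|Y_{-a_0}=z_{-a_0}\big),\qquad h_e(z)=m\,Q\big(E_e(z)\bigm|Y_{-a_e}=z_{-a_e}\big).$$
By (Q1), whenever $Q(Y=z)>0$ we have $g(z)\le\sum_eh_e(z)$, and hence
$$1\le|g(z)-1|+\sum_eh_e(z).\tag{10}$$
This holds for at least a fraction $1-\theta$ of all $z\in\mathbb Z_m^\Pi$.

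By the triangle inequality, the conditional distributions of $P$ and $Q$ given $Y_{-a}$ are at total variation distance at most $2\theta$ on $P$-average. Under $P$, $T_{v_0}$ is uniform given $Y_{-a_0}$. So $|g-1|$ has average at most $4\theta$.

Now fix $z_{-a_e}$ and vary $z_{a_e}$. At most two of the events $E_e(z)$ can occur together. Under $P$, given $Y_{-a_e}=z_{-a_e}$, any of them forces $e$ to be active at $z$ with (9) violated, and so forces $T=|Y|$. Their union therefore has conditional probability at most $1/m$. It follows that $h_e$ has average at most $2/m+4\theta$.

Averaging (10) gives $1-\theta\le4\theta+n(2/m+4\theta)$, whence $\theta\ge1/(8n+10)$. ∎

For class 4 we use a rare event that no large rectangle can avoid. The variables below are adapted from inner product schemes for conditional disclosure of secrets (Gertner *et al* (2000), Gay, Kerenidis, and Wee (2015)). Kaced and Romashchenko (2013) use related finite geometries to study conditional information inequalities.

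Let $p$ be prime, and let $\Omega$ contain one nonzero vector from each one-dimensional subspace of $\mathbb F_p^3$. Put $M=\mathbb F_p^2$. Choose
$$s,t\in\Omega,\qquad\xi,\zeta\in M,\qquad R\in M^3$$
independently and uniformly, and let $Z=(\xi,R)$. Write $\xi s=(s_1\xi,s_2\xi,s_3\xi)$ and $t\cdot R=\sum t_iR_i$. The event $O=\{s\cdot t=0\}$ has probability $\pi$ between $1/(p+1)$ and $1/p$.

The incidence matrix of the projective plane has singular value $p+1$ on the constants and $\sqrt p$ on their orthogonal complement. This gives the usual mixing inequality: for $f,g:\Omega\to[0,1]$,
$$\mathrm E[f(s)g(t)\mid O]\ge\mathrm Ef\,\mathrm Eg-p^{-1/2}.\tag{11}$$

**Lemma 5.1.** Let $U=(s,u)$ and $W=(t,w)$ be conditionally independent given $Z$, and let $P$ be the distribution of $(U,Z,W)$. Let $\tilde Q\ge0$ be a function that, for each value of $Z$, is a product of nonnegative functions of $U$ and of $W$. For $\theta>0$ and any set $\mathcal Z$, put $E=\{\tilde Q\ge\theta P>0,\ Z\in\mathcal Z\}$. If $P(E)\ge\theta$ and $\theta^2\ge8p^{-1/2}$, then $P(E\mid O)\ge\theta^2/8$.

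*Proof.* Condition on $Z=z$, and let $\rho=P(E\mid z)$. Since $\tilde Q/P$ is a product, the sections of $E$ at the different values of $U$ are nested. The values of $U$ whose sections have probability at least $\rho/2$ themselves have probability at least $\rho/2$. So $E$ contains a rectangle of conditional probability at least $\rho^2/4$.

Apply (11) to the conditional probabilities of its two sides given $s$ and $t$. This yields $P(E\mid O,z)\ge\rho^2/4-p^{-1/2}$. Since $Z$ is independent of $O$, averaging and Jensen's inequality finish the proof. ∎

In both applications we put $3\theta=\sum\min(P,\tilde Q)$. Then $P(\tilde Q\ge\theta P)\ge2\theta$. The aim is to show $\theta\le Cp^{-1/6}$, so we may assume that $\theta^2\ge8p^{-1/2}$.

**Proposition 5.3.** If $G$ contains a one-parent biflag and $k\ge2p^8$, then some $P$ on $\mathbf X^{(k)}$ has $\delta\le C(\log p)/p$ and $d\ge1-Cp^{-1/6}$.

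*Proof.* Take $\Pi=\{a\}$, $u=R+\zeta s$, and $w=t\cdot R+\xi$. Put
$$X_a=\xi,\qquad X_{v_0}=U,\qquad X_{v_1}=\dots=X_{v_{\ell-1}}=R,\qquad X_{v_\ell}=W .$$
Given $\xi$, these variables form a Markov chain along the path. Note that
$$w-t\cdot u=\xi-(s\cdot t)\zeta.\tag{12}$$
Outside $O$, the map $(R,\zeta)\mapsto(u,w)$ is therefore a bijection, and $(u,w)$ is uniform whatever the value of $\xi$. Hence $I(U,W;\xi)\le2\pi\log p$, and (8) bounds $\delta$.

Let $Q$ satisfy (Q1) and (Q2). Let $\tilde Q(U,Z,W)$ be the $Q$-probability of the displayed configuration, with the rest of $\tau$ at $0$. By (Q2) it has the product form of Lemma 5.1, and $3\theta=1-\|P-Q\|$.

Call a value of $\xi$ *light* if $Q(X_a=\xi)\le p^{-3/2}$. At most $p^{3/2}$ values are not light, and their $P$-probability is at most $p^{-1/2}\le\theta$. Apply Lemma 5.1 with $\mathcal Z$ the set where $\xi$ is light. It shows that $\tilde Q$ gives mass at least $\pi\theta^3/8$ to $E\cap O$.

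On $E\cap O$, by (12), $X_a$ is light and equals a fixed function of $(X_{v_0},X_{v_\ell})$. By (Q1) this has $Q$-probability at most $p^{-3/2}$. Thus $\theta^3\le8(p+1)p^{-3/2}$. ∎

**Proposition 5.4.** Let $H$ be an undirected graph with a chordless cycle $v_1,\dots,v_\ell$, and let $k\ge2p^8$. There is a distribution $P$, with $k$ levels at each vertex of $H$, such that:

(i) the variables off the cycle are constant, and $X_{v_1}$ is independent of $X_{v_2}$;

(ii) every separation in $H$ has conditional mutual information at most $2(\log p)/p$;

(iii) $\|P-Q\|\ge1-Cp^{-1/6}$ for every globally $H$-Markov $Q$.

*Proof.* Now take $u=R+\xi s$ and $w=t\cdot R$, and put
$$X_{v_1}=\xi,\qquad X_{v_2}=U,\qquad X_{v_3}=\dots=X_{v_{\ell-1}}=Z,\qquad X_{v_\ell}=W .$$
Then (i) holds. The four variables occupy consecutive arcs of the cycle. So the information of any separation is zero, $I(U;W\mid\xi,Z)$, or $I(\xi;Z\mid U,W)$. The second of these vanishes. Since $t\cdot u-w=(s\cdot t)\xi$, the pair $(U,W)$ determines $\xi$ outside $O$. The third is therefore at most $2\pi\log p$, which proves (ii).

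Let $\hat Q(\xi',U,Z,W)$ be the $Q$-probability of the displayed configuration, but with $X_{v_1}=\xi'$. By the Markov property it is a product in $U$ and $W$ for fixed $(\xi',Z)$. For fixed $(U,W)$ it is a product $\phi(\xi')\psi(Z)$. Let $\tilde Q$ be its restriction to $\xi'=\xi$. Then $3\theta=1-\|P-Q\|$, and Lemma 5.1, with no restriction on $Z$, gives $P(E\mid O)\ge\theta^2/8$.

Fix a value of $(U,W)$ in $O$ of positive $P$-probability, and put $\rho=P(E\mid U,W)$. Conditionally, $\xi$ is uniform on $M$ and $Z=z(\xi):=(\xi,u-\xi s)$. So for $\rho p^2$ values of $\xi$ we have $\phi(\xi)\psi(z(\xi))\ge\theta P(U,W)/p^2$. By the Cauchy–Schwarz inequality,
$$\sum_{\xi',z}\hat Q(\xi',U,z,W)\ge\Big(\sum_\xi\sqrt{\phi(\xi)\psi(z(\xi))}\Big)^2\ge\rho^2p^2\theta\,P(U,W).$$
Summing over these $(U,W)$ and using Jensen's inequality gives $1\ge p^2\theta\pi(\theta^2/8)^2$. Hence $\theta\le Cp^{-1/5}$. ∎

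*Completion of the proof of Theorem 3.1.* Propositions 5.1 and 5.2, with (2), give the lower bounds in (ii) and (iii).

For (iv), use Proposition 5.3, or Proposition 5.4 with $H=G_\tau$ and $\Pi=\emptyset$. By Bertrand's postulate, $p$ can be chosen with $2p^8\le k$ and $p\ge ck^{1/8}$. For large $k$ we obtain $\delta<k^{-1/9}$ and $1-d<\frac12k^{-1/50}$. By (2), $\Delta>\frac1{50}\log k$.

On a fixed space, $\delta$ and $d$ are continuous. The deviance $\Delta$ is lower semicontinuous, because the model is compact and $D$ is jointly lower semicontinuous. Mixing each example with a sufficiently small multiple of the uniform distribution therefore makes it strictly positive and preserves the conclusions, after adjusting $c$. ∎

## 6 THE LWF MARKOV PROPERTY

Let $H_\tau$ be the undirected graph on $\tau\cup\mathrm{pa}(\tau)$ obtained from $G$ by making $\mathrm{pa}(\tau)$ complete and ignoring directions. A set is *anterior* if it is closed under taking parents and neighbors. Its *moral graph* is the union of the $H_\tau$ over the components $\tau$ that it contains.

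A triple $(A,B,S)$ is an *LWF separation* if $S$ separates $A$ from $B$ in the moral graph of the smallest anterior set containing $A\cup B\cup S$. In this section $\delta$, $\Delta$, and $d$ are defined from LWF separations.

**Theorem 6.1.** If every $H_\tau$ is chordal, then $\Delta\le n\delta$ on every finite space. Otherwise the conclusion of Theorem 3.1(iv) holds for the LWF model.

*Proof.* In the first case order each $H_\tau$ perfectly, beginning with $\mathrm{pa}(\tau)$. For $v\in\tau$ let $J_v$ be its set of earlier neighbors in $H_\tau$. In the moral graph of $\mathrm{pr}(\tau)\cup\tau$, the set $J_v$ separates $v$ from all other earlier vertices. Hence $Q=\prod_vP(x_v\mid x_{J_v})$ satisfies $D(P\|Q)\le n\delta$. The marginal of $Q$ on any anterior set factorizes over its moral graph, so $Q$ belongs to the model.

Otherwise some $H_\tau$ has a chordless cycle. It has at most two vertices in $\mathrm{pa}(\tau)$, and two such vertices are consecutive. Label the cycle so that they are among $v_1,v_2$. Take $P$ from Proposition 5.4, with all other variables constant.

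An LWF separation whose anterior set omits $\tau$ involves only independent variables. Any other restricts to a separation in $H_\tau$. Thus $\delta\le2(\log p)/p$. Since $\mathrm{pa}(\tau)$ is complete in $H_\tau$, every separation in $H_\tau$ holds in the moral graph of $\mathrm{pr}(\tau)\cup\tau$, and so is an LWF separation. Proposition 5.4(iii) therefore applies to the marginal on $\tau\cup\mathrm{pa}(\tau)$ of every member of the model. The proof ends as for Theorem 3.1(iv). ∎

## 7 CONCLUDING REMARKS

A chain graph is AMP Markov equivalent to an ADG iff it has chordal components and no biflag (Andersson *et al* (2001)). By Propositions 4.1 and 5.2 such a graph has no wreath, so these graphs form class 1. A chain graph is LWF Markov equivalent to an ADG iff every $H_\tau$ is chordal (Andersson *et al* (1997)). Under either interpretation, then, a linear bound that is uniform over finite state spaces characterizes the ADG models.

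Beyond the ADG models the interpretations differ. For an LWF model, a small defect gives no uniform control of the fit at all. For an AMP model, a small defect still forces a good fit in class 2 and a bounded deviance in class 3. The motivating graph (a) of Section 1 is of class 2, while its LWF model admits no bound. This supports, in a precise sense, the view that the AMP property retains more of the ADG theory. The comparison does not hold graph by graph: graph (c) is of class 4, but its LWF model satisfies a linear bound.

We have not tried to optimize the dependence of the constants on $n$. The examples for class 3 use very many levels, and the best bound in terms of $\delta$ and $k$ jointly is not determined here. Nor do our results address approximation within the Gaussian family.
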